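\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{The Distribution and Efficiency of Median Sweep for Binary Quantification Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Median Sweep estimates a class prevalence by the median of the Adjusted Count estimates over a range of thresholds. It is one of the best binary quantifiers in benchmarks, but theory exists only for a modification that takes a mean and assumes known error rates. We analyse Median Sweep itself. First, we derive its limit distribution, bias and variance, with the rates estimated from training data. Second, for a concave ROC curve with Youden index $J$ and a cutoff of at most $J/2$, its mean squared error (MSE) on $n$ test observations is of exact order $1/(nJ^2)$. With known rates, random sampling and no cutoff, the limit of $nJ^2\,\mathrm{MSE}$ lies between $(3-2\sqrt2)/2$ and $1/2$, and both constants are sharp. Third, in that setting and with counts divided by $n+1$, the rank of the true prevalence among the Adjusted Counts is exactly uniform, so the sorted estimates are exact confidence limits. Fourth, Median Sweep is never optimal. A weighted mean over the ROC convex hull has a strictly smaller limiting MSE, and no monotone way of combining Adjusted Counts improves on that mean.
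\end{abstract}

\section{Introduction}

Quantification learning asks what fraction of an unlabelled test set belongs to each class \cite{gonzalez,esuli}. We consider two classes under prior probability shift: the prevalence may differ between training and test data, but the distribution within each class does not.

Suppose that an insurer wants to know the share of fraudulent claims. Its classifier flags $90\%$ of the fraudulent claims and $5\%$ of the honest ones. At a true prevalence of $2\%$ it flags $6.7\%$ of all claims. Adjusted Count removes this misclassification bias by means of the true and false positive rates \cite{forman2005}. Every threshold on the classifier score gives its own Adjusted Count, and these estimates disagree. Median Sweep reports their median \cite{forman2006,forman2008}.

Median Sweep belongs to the group \emph{Classify, Count, and Correct}. In the comparison of Schumacher et al.\ \cite{schumacher} it was the best binary quantifier in this group, and it also beat most direct learners and distribution matchers. Kloos et al.\ \cite{kloos} pointed out that no theoretical results existed for it, and that nobody knew when it performs well. They identified two obstacles: the rates are empirical step functions, and the estimate is a median. They removed both by defining a new quantifier, Continuous Sweep, and derived its bias and variance for known rates. In their simulations it usually beat Median Sweep and always lost to the maximum likelihood quantifier SLD \cite{saerens}.

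In this paper we analyse the median directly and answer four questions.
\begin{enumerate}
\item \emph{What is the distribution of Median Sweep?} Its scaled error converges to the median of the path of a Gaussian process. One identity accounts for the estimation of the rates (Theorem \ref{thm:limit}).
\item \emph{When does it perform well?} For concave ROC curves its MSE is determined, up to constants, by the largest difference $J$ between the true and false positive rate. We find the best possible constants for the full sweep with known rates (Theorem \ref{thm:youden}).
\item \emph{What does the rest of the sweep tell us?} With known rates, its quantiles are exact confidence limits (Theorem \ref{thm:exact}). With estimated rates, they remain asymptotically valid up to an explicit factor (Theorem \ref{thm:ci}).
\item \emph{Is a mean better than the median?} With the right weights it always is. These weights can be estimated without a parametric model or a smoothing parameter, and they are optimal among all monotone ensembles (Theorem \ref{thm:hull}).
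\end{enumerate}

Section 2 fixes notation and reviews earlier work. Section 3 contains the theorems and their proofs. Section 4 uses them to compare quantifiers, and Section 5 discusses their limitations.

\section{Previous Work on Adjusted Count and Its Ensembles}

A fixed classifier gives each observation a real score. Its true and false positive rates $F^\pm(\theta)=P(\text{score}\ge\theta\mid y=\pm1)$ are assumed continuous. Put $D=F^+-F^-$. Youden's index is $J=\max D$, and we assume $J>0$.

The test set has $n$ scores and prevalence $\alpha\in(0,1)$. In the \emph{random design}, the scores are independent draws from the mixture with weights $\alpha$ and $1-\alpha$. In the \emph{fixed design}, used in \cite{kloos}, $n\alpha$ is an integer and exactly $n\alpha$ independent scores come from the positive class, the others from the negative class. Let $\hat G(\theta)$ be the fraction of test scores that are at least $\theta$; this is Classify and Count. Independent training samples of sizes $m^\pm$ give empirical rates $\hat F^\pm$ and $\hat D=\hat F^+-\hat F^-$. In limit statements, $F^\pm$ and $\alpha$ are fixed, $n\to\infty$, and $n/m^\pm\to\lambda^\pm<\infty$. \emph{Known rates} means $\hat F^\pm=F^\pm$ and $\lambda^\pm=0$.

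\emph{Adjusted Count} is
\[
\hat\alpha_{\rm AC}(\theta)=\frac{\hat G(\theta)-\hat F^-(\theta)}{\hat D(\theta)} .
\]
Fix a cutoff $p\in[0,J)$, called $p^\Delta$ in \cite{kloos}. The values $0$ and $1/4$ are both in use. The \emph{sweep} is the list of values $\hat\alpha_{\rm AC}(\theta)$ at the test scores $\theta$ with $\hat D(\theta)>p$. \emph{Median Sweep}, $\hat\alpha_{\rm MS}$, is the median of this list, clipped to $[0,1]$; we set it to $1/2$ if the list is empty. \emph{Continuous Sweep} instead averages $\hat\alpha_{\rm AC}$ over an interval of thresholds, with parametric rates.

We replace each score $\theta$ by $u=\alpha F^+(\theta)+(1-\alpha)F^-(\theta)$. This reverses the order of the scores and almost surely creates no ties, so it does not change the sweep. On this scale $F^\pm$ are distribution functions on $[0,1]$, with
\[
F^+(u)=u+(1-\alpha)D(u),\qquad F^-(u)=u-\alpha D(u).
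\]
The possible functions $D$ are the Lipschitz functions with
\begin{equation}\label{eq:adm}
D(0)=D(1)=0,\qquad -1/(1-\alpha)\le D'\le 1/\alpha .
\end{equation}
The ROC curve is a linear image of the graph of $D$. It is concave exactly when $D$ is concave, that is, when the likelihood ratio is monotone in the score. One ROC curve lies above another exactly when its function $D$ is larger. The error of Adjusted Count is
\begin{equation}\label{eq:err}
\sqrt n\,(\hat\alpha_{\rm AC}-\alpha)=Z_n/\hat D,\qquad Z_n=\sqrt n\,\bigl(\hat G-\alpha\hat F^+-(1-\alpha)\hat F^-\bigr).
\end{equation}

Existing distribution theory covers quantifiers that are asymptotically linear in $Z_n$. These include ratio estimators \cite{vaz}, the efficient estimators of Hall and Titterington \cite{hall}, and semiparametric moment estimators \cite{tian}. With known rates and the random design, SLD has limiting variance $1/(nI)$, where $I=\int_0^1D'(u)^2du$ is the Fisher information \cite{tasche}. Confidence sets are studied by simulation in \cite{tascheci} and through the confusion matrix in \cite{li}. None of these results applies to Median Sweep, which is not asymptotically linear.

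The closest earlier work concerns location problems. Bickel and Hodges \cite{bickel} studied Galton's rank test and an associated median estimator, and expressed their limits through Brownian occupation times. Median Sweep turns out to be a counterpart of that estimator for mixtures. We use L\'evy's theorem \cite{levy} that the fraction of time a Brownian bridge spends above zero is uniform on $[0,1]$, and its discrete analogue due to Sparre Andersen \cite{andersen}.

\section{Median Sweep}

We construct the limit distribution in Section 3.1 and bound its variance in Section 3.2. Section 3.3 treats the quantiles of the sweep, and Section 3.4 derives the optimal weights. We write $|S|$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm, and $B$ for a standard Brownian bridge. The following assumption is made throughout. It holds for every concave ROC curve.

\begin{assumption}
The set $\Theta=\{u:D(u)>p\}$ is an interval, and $|\{D=p\}|=0$.
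\end{assumption}

\subsection{Constructing the limit distribution}

For a continuous function $x$ on $\Theta$, let $\med_\Theta x$ be the median of $x(U)$, where $U$ is uniform on $\Theta$. The support of $x(U)$ is an interval, so this median is unique, and
\begin{equation}\label{eq:med}
\med_\Theta x>t\iff|\{u\in\Theta:x(u)>t\}|>|\Theta|/2 .
\end{equation}
Define
\[
a=\alpha+\alpha^2\lambda^+,\qquad b=1-\alpha+(1-\alpha)^2\lambda^-,\qquad c=a+b,\qquad \beta=a/c,
\]
and let $H=\beta F^++(1-\beta)F^-$, a strictly increasing distribution function on $[0,1]$. Let $e=\alpha(1-\alpha)$ in the random design and $e=0$ in the fixed design. Put $\tau^2=ab/c-e$. This is nonnegative, because $ab/(a+b)$ increases in $a$ and $b$. With known rates and the random design, $c=1$, $\tau=0$ and $H(u)=u$. Finally, let
\begin{equation}\label{eq:Z}
Z=\sqrt a\,B^+(F^+)+\sqrt b\,B^-(F^-)+\sqrt e\,\xi D,
\end{equation}
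where the Brownian bridges $B^\pm$ and the standard normal variable $\xi$ are independent.

\begin{theorem}\label{thm:limit}
In both designs, $\sqrt n(\hat\alpha_{\rm MS}-\alpha)$ converges in distribution, with all moments, to $M=\med_\Theta(Z/D)$. If $\xi'$ is an independent standard normal variable, then
\begin{equation}\label{eq:reduce}
M+\tau\xi'\overset{d}{=}\sqrt c\,\med_\Theta\bigl(B(H)/D\bigr).
\end{equation}
In particular, the bias is $o(n^{-1/2})$, and $n\,\mathrm{MSE}$ converges to
\begin{equation}\label{eq:sigma}
\sigma^2=c\,E\Bigl[\bigl(\med_\Theta (B(H)/D)\bigr)^2\Bigr]-\tau^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $C_F(u,v)=F(u\wedge v)-F(u)F(v)$. Expanding both sides shows that
\begin{equation}\label{eq:cov}
aC_{F^+}(u,v)+bC_{F^-}(u,v)+\frac{ab}{c}D(u)D(v)=c\,C_H(u,v).
\end{equation}
In the fixed design, $Z_n$ is a linear combination of four independent empirical processes, and Donsker's theorem gives $Z_n\Rightarrow Z$. In the random design, the test part converges to $B$. By Eq.~\eqref{eq:cov} with $(\alpha,1-\alpha)$ in place of $(a,b)$, this adds $eD(u)D(v)$ to the covariance. So $Z_n\Rightarrow Z$ in both designs. By almost sure representation, we may assume that $Z_n\to Z$, $\hat D\to D$ and $\hat G(u)\to u$ uniformly.

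Let $f$ be bounded and uniformly continuous. The functions $f(Z_n/\hat D)\mathbb I\{\hat D>p\}$ converge to $f(Z/D)\mathbb I\{D>p\}$ uniformly on $\{|D-p|>\varepsilon\}$, and the limit is continuous almost everywhere. The $\hat G$-mass of the remaining closed set is asymptotically at most $|\{|D-p|\le\varepsilon\}|$, which tends to zero with $\varepsilon$. By Eq.~\eqref{eq:err}, the empirical distribution of the centred and scaled sweep therefore converges weakly to the distribution of $Z/D$ on $\Theta$. The limit has a unique median, so the medians converge. Clipping has no effect in the limit. The same argument shows that $z\mapsto\med_\Theta(z/D)$ is continuous on $C[0,1]$.

For the moments, choose $\delta>0$ with $|\{D>p+2\delta\}|>\frac12|\{D>p-\delta\}|$. By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz (DKW) inequalities, outside an event of exponentially small probability more than half of the swept scores have $\hat D>\delta$. In that case
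\begin{equation}\label{eq:ui}
\sqrt n\,|\hat\alpha_{\rm MS}-\alpha|\le\|Z_n\|/\delta .
\end{equation}
The right side has uniformly sub-Gaussian tails by DKW, and on the exceptional event the left side is at most $\sqrt n$. Hence all moments converge.

Finally, Eq.~\eqref{eq:cov} says that $Z+\tau\xi'D$ has the law of $\sqrt c\,B(H)$. Dividing by $D$ and taking medians gives Eq.~\eqref{eq:reduce}. Since $Z$ and $-Z$ have the same law, $E[M]=0$, and Eq.~\eqref{eq:sigma} follows.
\end{proof}

\subsection{The variance of Median Sweep}

Eq.~\eqref{eq:sigma} involves the whole ROC curve. The next theorem shows that, up to constants, only $J$ matters.

\begin{theorem}\label{thm:youden}
Let the ROC curve be concave.
\begin{enumerate}
\item[(a)] For every cutoff, $\sigma^2\le\pi^2c/(3J^2)$. If $p\le J/2$, then $\sigma^2\ge c_0/J^2$, where $c_0>0$ depends only on an upper bound for $\lambda^\pm$.
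\item[(b)] Suppose $\alpha\lambda^+=(1-\alpha)\lambda^-$, as is the case for known rates. Then $\sigma^2+\tau^2\le c/J^2$ for every cutoff. For $p=0$,
\begin{equation}\label{eq:sharp}
\frac{3-2\sqrt2}{2}\cdot\frac{c}{J^2}\ \le\ \sigma^2+\tau^2\ \le\ \frac12\cdot\frac{c}{J^2},
\end{equation}
and neither constant can be improved.
\end{enumerate}
\end{theorem}

We first record two calculations of a standard kind; see \cite{dassios} for quantiles of Brownian paths. Below, $N$ is standard normal and $U$ is uniform on $[0,1]$. They are independent, and subscripts denote independent copies.

\begin{lemma}\label{lem:bridge}
Let $t>0$.
\begin{enumerate}
\item[(i)] Let $g$ be the last $r\in[0,1]$ with $B(r)=tr$. Then $g\overset d=N^2/(N^2+t^2)$. Given $g$, the process $B(r)-tr$ is a Brownian bridge on $[0,g]$, and it is negative on $(g,1]$.
\item[(ii)] $P(\med_{(0,1)}B>t)=\frac12\exp(-2t^2)\,P(N^2U>4t^2)$.
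\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $B(r)=rW(1/r-1)$ for a Brownian motion $W$. Then $1/g-1$ is the first time that $W$ reaches $t$, which has the law of $t^2/N^2$. By the strong Markov property, $B(r)-tr=r\tilde W(1/r-1/g)$ for $r\le g$, where $\tilde W$ is a Brownian motion independent of $g$. This process is a Brownian bridge on $[0,g]$.

(ii) Let $k_t$ be the density of the first passage time of $W$ to $t$, and let $\phi_x$ be the centred normal density with variance $x$. The bridge $B$ visits $t$ first at time $x$ and last at time $1-y$ with joint density $k_t(x)k_t(y)\phi_{1-x-y}(0)/\phi_1(0)$. Between these visits, $B-t$ is a Brownian bridge. Since $k_t*k_t=k_{2t}$, the duration $\ell=1-x-y$ has defective density $k_{2t}(1-\ell)\phi_\ell(0)/\phi_1(0)$.

Read backwards in time, $B(r)-2tr$ is a bridge from $-2t$ to $0$. So the variable $g$ of (i), taken at slope $2t$, has density $k_{2t}(1-g)\phi_g(0)/\phi_1(2t)$. The density of $\ell$ is this density times $\exp(-2t^2)$. By L\'evy's theorem and Eq.~\eqref{eq:med},
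\[
P(\med_{(0,1)}B>t)=\exp(-2t^2)P(gU>\tfrac12)=\exp(-2t^2)P\bigl(N^2(2U-1)>4t^2\bigr).
\]
The variable $2U-1$ is positive with probability $1/2$, and is then uniform on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:youden}]
Let $D(s)=J$, and define the tent function
\[
\Lambda(u)=\min\{u/s,\ (1-u)/(1-s)\}.
\]
Concavity gives $J\Lambda\le D\le J$. Hence $|\{D>xJ\}|\ge1-x$ for $0\le x<1$.

\emph{Part (a).} For $x<1/2$, the set $\{D>xJ\}$ either contains $\Theta$ or is contained in it. In both cases it covers more than half of $\Theta$. So $|\med_\Theta(z/D)|\le2\|z\|/J$ for every continuous $z$. The upper bound follows from Eq.~\eqref{eq:sigma} and the second moment $E\|B\|^2=\pi^2/12$ of Kolmogorov's distribution.

For the lower bound, let $\lambda^\pm\le\lambda$, so that $\alpha\le a\le1+\lambda$ and $1-\alpha\le b\le1+\lambda$. Put $\delta=1/13$. Consider the event that $\xi\ge0$ and that both bridges $B^\pm$ are at least $-1$ on $[0,1]$ and at least $(1+\sqrt{1+\lambda})/\sqrt\delta$ on $[\delta,1-\delta]$. Its probability $c_0$ is positive and depends only on $\lambda$. On this event, $Z(u)\ge1$ if $\alpha\ge\delta$ and $F^+(u)\in[\delta,1-\delta]$. The same holds if $1-\alpha\ge\delta$ and $F^-(u)\in[\delta,1-\delta]$. Since $du=\alpha\,dF^++(1-\alpha)\,dF^-$, we obtain
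\[
|\{Z<1\}|\le3\delta<1/4\le|\Theta|/2 .
\]
Thus $M\ge1/J$ on the event, and $\sigma^2\ge c_0/J^2$.

\emph{Reduction for part (b).} The condition says that $\beta=\alpha$, so $H(u)=u$. We must bound $v=J^2E[(\med_\Theta(B/D))^2]$. Applying Eq.~\eqref{eq:med} to $\pm B/D$ with $t\ge0$ shows that $|\med_\Theta(B/D)|$ can only decrease when the denominator increases and $\Theta$ is held fixed. Therefore
\begin{equation}\label{eq:sandwich}
E[(\med_\Theta B)^2]\le v\le E[(\med_\Theta(B/\Lambda))^2].
\end{equation}

By reflection, assume $s\le1/2$. The two sides of $s$ have lengths $s_1=s$ and $s_2=1-s$. On side $j$ we use the coordinate $r=\Lambda(u)$. By the Markov property,
\[
B(u)/\Lambda(u)=B(s)+\sqrt{s_j}\,B_j(r)/r,
\]
where $B(s)$ and the bridges $B_1,B_2$ are independent. Let $Y$ be the median over $\Theta$ of the second term. It is symmetric and independent of $B(s)$, so
\begin{equation}\label{eq:split}
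E[(\med_\Theta(B/\Lambda))^2]=s(1-s)+E[Y^2],\qquad E[Y^2]=2\int_0^\infty P(Y>t)\,d(t^2).
\end{equation}
Fix $t>0$. By Lemma \ref{lem:bridge}(i), the second term exceeds $t$ on side $j$ exactly where a Brownian bridge on $[0,g_j]$ is positive. Here, in distribution,
\[
g_j=\frac{x_j}{x_j+t^2},\qquad x_j=s_jN_j^2 .
\]
We will use that $x/(x+t^2)$ is concave in $x$.

\emph{Upper bound for any cutoff.} The part of $\Theta$ on side $j$ has the form $\{r>\varepsilon_j\}$. Let $w_j$ be its share of $|\Theta|$. The intervals $[0,g_j]$ cover a fraction
\[
\Gamma=\sum_jw_j\frac{(g_j-\varepsilon_j)_+}{1-\varepsilon_j}\le\sum_jw_jg_j
\]
of $\Theta$. Given $g_1,g_2$, the fraction of $\Theta$ on which $t$ is exceeded lies in $[0,\Gamma]$ and is symmetric about $\Gamma/2\le1/2$. By Eq.~\eqref{eq:med} and Jensen's inequality,
\[
P(Y>t)\le\tfrac12P\Bigl(\sum_j w_jg_j>\tfrac12\Bigr)\le\tfrac12P\Bigl(\sum_j w_jx_j>t^2\Bigr).
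\]
Hence $E[Y^2]\le\sum_j w_js_j\le1-s$, and $v\le1-s^2\le1$.

\emph{Upper bound for $p=0$.} Now $\Theta=(0,1)$, and L\'evy's theorem gives the exact formula
\begin{equation}\label{eq:tent}
P(Y>t)=P\Bigl(\sum_js_jU_j\frac{x_j}{x_j+t^2}>\frac12\Bigr).
\end{equation}
Put $S=\sum_js_jU_j$ and $\bar x=\sum_js_jU_jx_j/S$. By Jensen's inequality, the sum in Eq.~\eqref{eq:tent} is at most $S\bar x/(\bar x+t^2)$. So $P(Y>t)\le P(\bar x(2S-1)>t^2)$. Since $E[\bar x\mid U_1,U_2]\le1-s$,
\[
E[Y^2]\le2E[\bar x(2S-1)_+]\le(1-s)\,E|2S-1|=\frac{(1-s)^2}{2}+\frac{s^2}{6}.
\]
For the last equality, condition on $y=s(2U_1-1)$ and use
\[
E|y+(1-s)(2U_2-1)|=\frac{(1-s)^2+y^2}{2(1-s)}\qquad\text{for }|y|\le1-s .
\]
Adding $s(1-s)$ gives $v\le\frac12-\frac{s^2}{3}$.

To see that $1/2$ is sharp, take any $J\le1$, $\alpha=s$ and $D=J\Lambda$. This satisfies Eq.~\eqref{eq:adm} and gives equality on the right of Eq.~\eqref{eq:sandwich}. As $s\to0$, the probability in Eq.~\eqref{eq:tent} tends to $P(N^2(2U-1)>t^2)$. Thus $Y\Rightarrow N\sqrt U$, which has variance $1/2$. By Fatou's lemma, $v\to1/2$.

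\emph{Lower bound for $p=0$.} By Eq.~\eqref{eq:sandwich} and Lemma \ref{lem:bridge}(ii),
\begin{align*}
v&\ge\int_0^\infty\exp(-2x)P(N^2U>4x)\,dx=\frac{1-E[\exp(-N^2U/2)]}{2}\\
&=\frac12\Bigl(1-\int_0^1\frac{du}{\sqrt{1+u}}\Bigr)=\frac{3-2\sqrt2}{2}.
\end{align*}
For sharpness, take $D(u)=\min\{J,u,1-u\}$ and let $J\to0$. The functions $JB/D$ and $B$ agree outside a set of measure $2J$, so the median of the first converges to that of the second. It is bounded by $2\|B\|$, and dominated convergence completes the proof.
\end{proof}

\subsection{The rank of the true prevalence in the sweep}

The uniform law behind Theorem \ref{thm:youden} has an exact counterpart at every sample size. Take known rates, the random design and $p=0$, and suppose $D>0$ on $(0,1)$. The sorted test scores $U_{(1)}<\dots<U_{(n)}$ are then uniform order statistics. We make one small change: at $U_{(i)}$, we replace the count $i/n$ by $u_i=i/(n+1)$. The sweep becomes
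\begin{equation}\label{eq:Ai}
A_i=\frac{u_i-F^-(U_{(i)})}{D(U_{(i)})}=\alpha+\frac{u_i-U_{(i)}}{D(U_{(i)})},\qquad i=1,\dots,n .
\end{equation}
Let $A_{(1)}\le\dots\le A_{(n)}$ be its sorted values. For odd $n$, let $\hat A$ be the median.

\begin{theorem}\label{thm:exact}
In this setting the following hold for every $\alpha$ and every such classifier.
\begin{enumerate}
\item[(a)] The number of $A_i$ above $\alpha$ is uniform on $\{0,\dots,n\}$. Hence
\[
P(A_{(k)}<\alpha<A_{(l)})=\frac{l-k}{n+1}\qquad(k<l),
\]
and $\hat A$ is exactly median-unbiased.
\item[(b)] The density $f_n=\lim_{\varepsilon\downarrow0}P(|\hat A-\alpha|\le\varepsilon)/(2\varepsilon)$ at the true prevalence is
\[
f_n=\sum_{i=1}^n\binom{n+1}{i}u_i^i(1-u_i)^{n+1-i}\frac{D(u_i)}{\max\{u_i,1-u_i\}} .
\]
As $n\to\infty$,
\[
\sqrt{\frac{2\pi}{n}}\,f_n\to K=\int_0^1\frac{D(u)\,du}{\sqrt{u(1-u)}\,\max\{u,1-u\}} .
\]
The maximum of $K^2/I$ over all classifiers is $8(1+\log2-\pi/2)\approx0.979$.
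\item[(c)] If the classifier is replaced by one whose ROC curve lies above it, then $|\hat A-\alpha|$ becomes stochastically smaller or stays the same.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Eq.~\eqref{eq:Ai}, $A_i>\alpha$ exactly when $S_i=u_i-U_{(i)}>0$. The rest is Sparre Andersen's theorem, whose proof we recall. Put $S_0=S_{n+1}=0$. The $n+1$ increments of $S$ are exchangeable, and $S_0,\dots,S_n$ are almost surely distinct. After a cyclic shift of the increments by $j$ places, the number of positive partial sums is $\#\{0\le i\le n:S_i>S_j\}$. As $j$ runs over $0,\dots,n$, this number takes each of the values $0,\dots,n$ once. All shifts have the same law, which proves (a).

(b) Since $D\le1$, the event $|A_i-\alpha|\le\varepsilon$ implies $|U_{(i)}-u_i|\le\varepsilon$. Two such events occur together with probability $O(\varepsilon^2)$. If only the $i$th occurs, then $|\hat A-\alpha|\le\varepsilon$ exactly when $(n-1)/2$ of the other $S_j$ are positive. The conditional probability of this, given $U_{(i)}=u$, is continuous in $u$; call its value at $u_i$ $\pi_i$. Letting $\varepsilon\downarrow0$ gives
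\[
f_n=\sum_iD(u_i)\,b_i\,\pi_i,\qquad b_i=(n+1)\binom{n+1}{i}u_i^i(1-u_i)^{n+1-i},
\]
where $b_i$ is the density of $U_{(i)}$ at $u_i$.

Given $U_{(i)}=u_i$, the scores on the two sides are independent uniform samples. Part (a) applies to each after rescaling. So the two numbers of positive $S_j$ are independent and uniform on $\{0,\dots,i-1\}$ and $\{0,\dots,n-i\}$. For each value of the count with the shorter range, exactly one value of the other count makes the sum $(n-1)/2$. Thus $\pi_i=1/\max\{i,n+1-i\}$, which proves the formula.

By Stirling's formula, the binomial probability in $f_n$ is at most $(2\pi(n+1)u_i(1-u_i))^{-1/2}$, and is asymptotic to this bound away from the endpoints. This gives the limit $K$.

Let $\psi(u)=2-2\sqrt{u/(1-u)}$ for $u\le1/2$, and $\psi(1-u)=-\psi(u)$. The weight in $K$ is $-\psi'$, so $K=\int\psi D'$. By the Cauchy--Schwarz inequality,
\[
\frac{K^2}{I}\le\int_0^1\psi^2=8\int_0^{1/2}\Bigl(1-\sqrt{\frac{u}{1-u}}\Bigr)^2du=8\Bigl(1+\log2-\frac\pi2\Bigr).
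\]
Equality holds for $D'=\psi/2$, which satisfies Eq.~\eqref{eq:adm}.

(c) The law of $(U_{(i)})$ does not depend on the classifier, so we may use the same variables for both. Let $t\ge0$. The event $\hat A-\alpha>t$ says that $S_i>tD(U_{(i)})$ for more than half of the indices. It shrinks when $D$ increases, and so does the event $\hat A-\alpha<-t$.
\end{proof}

Part (a) says that the Adjusted Counts are typical values in the sense of Hartigan \cite{hartigan}. The density in part (b) is a classical measure of precision for median-unbiased estimators \cite{sung}. Part (c) answers, for this quantifier, the question whether a better classifier gives a better prevalence estimate \cite{kloos,tasche}.

Exact median-unbiasedness cannot survive estimation of the rates, whichever quantifier is used. The argument is in the spirit of \cite{gleser}. Let $\hat\alpha\in[0,1]$ be a function of the three samples. Suppose that $P(\hat\alpha\ge\alpha)\ge1/2$ and $P(\hat\alpha\le\alpha)\ge1/2$ for all $\alpha$ and all $F^\pm$ with a concave ROC curve. Fix one such pair on the original score scale, and put $\bar F=(F^++F^-)/2$. Apply the hypothesis to the pairs $\bar F\pm\varepsilon D/2$ and let $\varepsilon\to0$. Both inequalities then hold for every $\alpha\in(0,1)$ when all scores are drawn from $\bar F$. This forces $\hat\alpha\in\{0,1\}$ almost surely under $\bar F$, and by absolute continuity also under $F^\pm$.

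The confidence limits do survive in a weaker form. We return to the unmodified sweep with estimated rates, in either design. Put
\[
\kappa=\max\{\beta/\alpha,\ (1-\beta)/(1-\alpha)\}.
\]
For known rates, $\kappa=1$. For a balanced training set,
\[
\kappa\le\max_{0\le x\le1}\frac{x}{x^2+(1-x)^2}=\frac{1+\sqrt2}{2}<1.21 .
\]

\begin{theorem}\label{thm:ci}
Let the ROC curve be concave and $p=0$. Let $R_n$ be the fraction of the sweep that lies below $\alpha$. For every $q\in(0,1/2)$,
\[
\limsup_n P(R_n\le q)\le2\kappa q,\qquad\limsup_n P(R_n\ge1-q)\le2\kappa q .
\]
\end{theorem}

\begin{proof}
The variance of $Z(u)$ can vanish only if $F^+(u),F^-(u)\in\{0,1\}$, which leaves finitely many $u$. So $|\{Z=0\}|=0$ almost surely, and the proof of Theorem \ref{thm:limit} gives $R_n\Rightarrow R=|\{Z<0\}|$. Let $R_H=\int\mathbb I\{Z<0\}\,dH$. Since $H'\le\kappa$, we have $R_H\le\kappa R$. By the symmetry of $Z$, it suffices to prove $P(R_H\le q)\le2q$.

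We first show that $Z$ is less correlated than $B(H)$. Use $h=H(u)$ as coordinate. In this coordinate $D$ is still concave, because its slope $D'/(1+(\beta-\alpha)D')$ is an increasing function of $D'$. Take points $h_1<h_2$ at which $Z$ has positive variance, and put
\[
\rho=\sqrt{\frac{h_1(1-h_2)}{h_2(1-h_1)}},\qquad y_i=\frac{\tau D(h_i)}{\sqrt{c\,h_i(1-h_i)}} .
\]
The correlation of $B$ at these points is $\rho$. By Eq.~\eqref{eq:cov}, that of $Z$ is
\[
\frac{\rho-y_1y_2}{\sqrt{(1-y_1^2)(1-y_2^2)}} .
\]
Each term in Eq.~\eqref{eq:Z} has a nonnegative covariance function, so $y_1y_2\le\rho$. By concavity, $D/h$ is nonincreasing and $D/(1-h)$ is nondecreasing. This gives $y_1\ge\rho y_2$ and $y_2\ge\rho y_1$, and hence $\rho(y_1^2+y_2^2)\le(1+\rho^2)y_1y_2$. It follows that
\[
\rho^2(1-y_1^2)(1-y_2^2)-(\rho-y_1y_2)^2\ge(1-\rho^2)\,y_1y_2\,(\rho-y_1y_2)\ge0 .
\]
So the correlation of $Z$ is at most $\rho$.

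We now use the following form of Slepian's inequality \cite{muller}: for centred Gaussian vectors with unit variances, the expectation of a bounded measurable supermodular function does not decrease when the correlations increase. Let $\varphi(r)=(2q-r)_+$. Because $\varphi$ is convex, the function $\varphi(k^{-1}\sum_{i\le k}\mathbb I\{z_i<0\})$ is supermodular in $z$. Apply the inequality at $k$ independent uniform points $h_i$, and let $k\to\infty$. By L\'evy's theorem,
\[
q\,P(R_H\le q)\le E[\varphi(R_H)]\le E[\varphi(U)]=2q^2 .\qedhere
\]
\end{proof}

The last step is the one that gives Meng's factor of two for posterior predictive $p$-values \cite{meng}.

\subsection{Optimal weights}

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints. Call a measurable map $T:C_0\to\mathbb R$ a \emph{monotone ensemble} if
\[
z\le z'\ \Rightarrow\ T(z)\le T(z'),\qquad T(z+tD)=T(z)+t\quad(t\in\mathbb R).
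\]
By Eq.~\eqref{eq:err}, these conditions say that raising the counts cannot lower the estimate, and that shifting all Adjusted Counts by $t$ shifts the estimate by $t$. The limiting errors of Adjusted Count at a fixed threshold, of Median Sweep, and of Continuous Sweep with known rates all have the form $T(Z)$. Weighted means, trimmed means and quantiles of $z/D$ are further examples.

Regard $D$ as a function of $h=H(u)$, and let $\bar D$ be its least concave majorant. This corresponds to the ROC convex hull \cite{provost}. Put
\[
\bar I=\int_0^1\bar D'(h)^2\,dh>0,\qquad V=c/\bar I-\tau^2 .
\]
A concave majorant plays a similar role in the theory of optimal convex $M$-estimation \cite{feng}.

We construct a quantifier, \emph{Hull Sweep}, that attains $V$. Compute $\hat\beta$ from the formula for $\beta$, with $\hat\alpha_{\rm MS}$ and $n/m^\pm$ in place of $\alpha$ and $\lambda^\pm$. Put $\hat H=\hat\beta\hat F^++(1-\hat\beta)\hat F^-$. For $t\in\mathbb R$, let $\hat u(t)$ be a threshold that maximizes $\hat D-t\hat H$. Among tied thresholds, take an endpoint (score $\pm\infty$) if possible, and otherwise the highest score. Define
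\begin{equation}\label{eq:HS}
\hat\alpha_{\rm HS}=\frac{\int(\hat G-\hat F^-)(\hat u(t))\,dt}{\int\hat D(\hat u(t))\,dt},
\end{equation}
clipped to $[0,1]$. If $\hat\beta\in\{0,1\}$ or the denominator is zero, return $\hat\alpha_{\rm MS}$.

Comparison with the endpoints shows that $\hat D(\hat u(t))>0$ unless $\hat u(t)$ is an endpoint, where both integrands vanish. It is an endpoint for all $t$ outside $[-1/(1-\hat\beta),1/\hat\beta]$. With empirical rates, Eq.~\eqref{eq:HS} is therefore a finite weighted mean, with positive weights, of the Adjusted Counts at the vertices of the empirical ROC convex hull.

\begin{theorem}\label{thm:hull}
In both designs, whether or not the ROC curve is concave, the following hold.
\begin{enumerate}
\item[(a)] $\sqrt n(\hat\alpha_{\rm HS}-\alpha)$ converges in distribution, with all moments, to $\sqrt V N$.
\item[(b)] Every monotone ensemble satisfies $P(|T(Z)|\le t)\le P(|\sqrt VN|\le t)$ for all $t\ge0$.
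\item[(c)] Median Sweep is strictly worse: $\sigma^2>V$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the coordinate $h$, in which $D$ is Lipschitz. Let $\mu=-\bar D''$. This is a finite positive measure on $(0,1)$, carried by $\{D=\bar D\}$. Integration by parts gives
\[
\int(h\wedge h'-hh')\,\mu(dh')=\bar D(h),\qquad\int D\,d\mu=\int\bar D\,d\mu=\bar I .
\]
Put $L(z)=\int z\,d\mu/\bar I$. By Eq.~\eqref{eq:cov}, the covariance function of $Z$ is $c(h\wedge h'-hh')-\tau^2D(h)D(h')$. Therefore
\begin{equation}\label{eq:kkt}
\operatorname{Cov}\bigl(Z(h),L(Z)\bigr)=VD(h)+\frac{c}{\bar I}\bigl(\bar D(h)-D(h)\bigr)\ge VD(h).
\end{equation}
Equality holds $\mu$-almost everywhere, so $L(Z)$ has variance $V$.

(a) For all but countably many $t$, the function $\bar D(h)-th$ has a unique maximizer $h(t)$. This point is also the unique maximizer of $D(h)-th$. The map $t\mapsto h(t)$ is the inverse of $\bar D'$, so
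\[
\int z(h(t))\,dt=\int z\,d\mu\qquad(z\in C_0).
\]
If $\hat F^\pm\to F^\pm$ uniformly and $\hat\beta\to\beta$, then $H(\hat u(t))\to h(t)$ for each such $t$. The integrands in Eq.~\eqref{eq:HS} eventually vanish outside a fixed bounded interval. Before clipping,
\[
\sqrt n(\hat\alpha_{\rm HS}-\alpha)=\frac{\int Z_n(\hat u(t))\,dt}{\int\hat D(\hat u(t))\,dt},
\]
and this tends to $L(Z)$ by almost sure representation and dominated convergence.

The same continuity shows that the denominator is at least $\bar I/2$ whenever $(\hat F^+,\hat F^-,\hat\beta)$ lies in a fixed neighbourhood of $(F^+,F^-,\beta)$. By DKW and Eq.~\eqref{eq:ui}, this fails with exponentially small probability. Otherwise the ratio is at most a constant times $\|Z_n\|$. Hence all moments converge.

(b) If $V=0$ there is nothing to prove. Otherwise put $k(h)=\operatorname{Cov}(Z(h),L(Z))/V$. Then $Z=L(Z)k+Z^\perp$, where $Z^\perp$ is independent of $L(Z)$. By Eq.~\eqref{eq:kkt}, $k\ge D$. So for $l'>l$,
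\[
T(l'k+Z^\perp)\ge T\bigl(lk+Z^\perp+(l'-l)D\bigr)=T(lk+Z^\perp)+l'-l .
\]
Given $Z^\perp$, the set $\{l:|T(lk+Z^\perp)|\le t\}$ thus has diameter at most $2t$. Among such sets, $[-t,t]$ has the largest probability under a centred normal law, uniquely up to null sets. This proves (b).

(c) Part (b) gives $\sigma^2\ge V$. Suppose that $\sigma^2=V$. If $V>0$, then equality holds in (b) for $T(z)=\med_\Theta(z/D)$ and all $t$. By the uniqueness just noted, $|M|=|L(Z)|$ almost surely. If $V=0$, both variables vanish and the same conclusion holds. Both functionals are continuous, so
\begin{equation}\label{eq:support}
|\med_\Theta(z/D)|=|L(z)|\quad\text{for every $z$ in the support of $Z$.}
\end{equation}
By Eq.~\eqref{eq:Z}, this support contains $\chi^+(F^+)+\chi^-(F^-)$ for all $\chi^\pm\in C_0$.

Return to the coordinate $u$, and choose $0=v_0<\dots<v_d=1$ with all gaps smaller than $|\Theta|/2$. Let $\chi_j^\pm\in C_0$ be positive on the possibly empty interval $(F^\pm(v_{j-1}),F^\pm(v_j))$ and zero elsewhere. Put $z_j=\chi_j^+(F^+)+\chi_j^-(F^-)$. Each $z_j$ vanishes outside $(v_{j-1},v_j)$, so $\med_\Theta(z_j/D)=0$. By Eq.~\eqref{eq:support}, $L(z_j)=0$, and hence $L(z)=0$ for $z=\sum_jz_j$.

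On the other hand, $z(u)=0$ forces both $F^+(u)$ and $F^-(u)$ into finite sets. Since $u=\alpha F^+(u)+(1-\alpha)F^-(u)$, the function $z$ is positive at all but finitely many points. So $\med_\Theta(z/D)>0$, which contradicts Eq.~\eqref{eq:support}.
\end{proof}

\section{Comparison of Quantifiers}

We now compare the quantifiers in closed form. Unless stated otherwise, the rates are known, the design is random and $p=0$.

\subsection{The group against SLD}

Here $V=1/\bar I$. On each interval where $\bar D>D$, the slope $\bar D'$ is the average of $D'$, and elsewhere the two slopes agree almost everywhere. So $\bar I\le I$, with equality exactly when $D$ is concave. A monotone ensemble can therefore match the limiting MSE of SLD if and only if the ROC curve is concave. Hull Sweep then does so, and Median Sweep never does. This agrees with the first simulation study of \cite{kloos}, in which SLD was never beaten.

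\subsection{When Median Sweep performs well}

For a concave ROC curve, Eq.~\eqref{eq:sharp} bounds the efficiency of Median Sweep relative to SLD on both sides:
\[
\frac{2J^2}{I}\le\frac{1}{I\sigma^2}\le\frac{(6+4\sqrt2)J^2}{I}.
\]
Since $2J=\int|D'|$ and $I=\int D'^2$, the ratio $J^2/I$ measures how evenly the information is spread over the test scores. Median Sweep is far from efficient exactly when a small fraction of the scores carries most of the information. By Eq.~\eqref{eq:adm}, $I\le J/(\alpha(1-\alpha))$. The efficiency is thus at least $2\alpha(1-\alpha)J$, and a large loss requires a rare class or a weak classifier.

For a smooth ROC curve, the loss near the centre of the distribution can be very small. A normal estimator with variance $1/(nI)$ has density $\sqrt{nI/(2\pi)}$ at $\alpha$. So $K^2/I$ is the efficiency of Median Sweep as measured by this density. For $D$ proportional to $u(1-u)$, it equals $3(\pi/2-1)^2\approx0.977$. This measure differs from MSE efficiency, because the limit need not be normal. For instance, $N\sqrt U$ has variance $1/2$, but its density at zero is that of a normal law with variance $1/4$.

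\subsection{A perfect classifier}

If the classes are perfectly separated, then $D=\Lambda$ with $s=\alpha$. For any $\lambda^\pm$ we have $\bar I=1/(\beta(1-\beta))$, so $V=e$. This is the variance obtained by counting the true test labels.

Median Sweep cannot exploit the separation, because most of its thresholds cut through one of the classes. With known rates, the proof of Theorem \ref{thm:youden} shows that $\sigma^2\to1/2$ as $\alpha\to0$, whereas $V=\alpha(1-\alpha)\to0$. The cutoff $p=1/4$ does not repair this. By Theorem \ref{thm:youden}(a), $\sigma^2\ge c_0$ at every prevalence, even in the fixed design, where $V=0$.

\section{Discussion}

We have shown that neither the empirical rates nor the median prevents an analysis of Median Sweep. Its error is the median of a Gaussian path, and for concave ROC curves its size is governed by Youden's index. The other quantiles of the sweep give confidence limits. The results also support the move from a median to a mean in \cite{kloos}. With weights taken from the ROC convex hull, the mean is strictly better at every prevalence and every cutoff covered by Assumption 1.

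Three limitations remain. First, the constants in Eq.~\eqref{eq:sharp} are proved only for $p=0$ and $\alpha\lambda^+=(1-\alpha)\lambda^-$. For other cutoffs and training sets we have the exact limit law and the bounds of Theorem \ref{thm:youden}, but not the best constants.

Second, the exact rank law requires known rates, the random design and the divisor $n+1$. With estimated rates our guarantee is asymptotic and loses a factor $2\kappa$. We do not know whether the factor $2$ is necessary.

Third, the classifier is fixed and its scores are continuous. Scores obtained by cross-validation are not covered, and neither are gains from a correctly specified parametric model for estimated rates. The advantage of Hull Sweep is asymptotic, and we have run no experiments. With a small training set, the cost of estimating its weights may outweigh that advantage.

\end{document}
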